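# A Johnson–Lindenstrauss Lemma for Skewed Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projections preserve Euclidean distances to within $1\pm\varepsilon$ in about $\varepsilon^{-2}$ dimensions, and on worst-case data no fixed target norm does substantially better. Cormode and Muthukrishnan found smaller summaries for the $L_2$ norm of Zipf-distributed data. Their high-probability estimates are minima and medians, however, and do not give an embedding.

We construct a random linear map and a norm on its range, both independent of the data, in dimension $O(\varepsilon^{-4z/(4z-1)}\log\frac1{\varepsilon\delta})$. They preserve the length of any given vector with Zipf-like decay $z>\frac12$ to within $1\pm\varepsilon$, with probability $1-\delta$. The exponent is optimal for signed vectors when the universe size and $1/\delta$ are at least fixed powers of $1/\varepsilon$. Under the same conditions, a Euclidean target still needs $\Omega(\varepsilon^{-2})$ dimensions. Under analogous conditions, our construction is optimal for every frequency profile at once, up to a logarithmic factor in dimension and a constant factor in error.

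For unrestricted estimators with constant failure probability, we show that a linear sketch needs exactly $\Theta(\varepsilon^{-1/z})$ counters, provided the universe is at least that large.

**Keywords:** data streams, dimension reduction, Zipf distribution, convex estimators, second frequency moment.

## 1 Introduction

Many mining tasks compare streams by the Euclidean distance between their frequency vectors. The Johnson–Lindenstrauss lemma [14] lets us replace $N$ such vectors by linear sketches of dimension $O(\varepsilon^{-2}\log N)$. The sketches again lie in a normed space. Estimated distances therefore obey the triangle inequality, balls are convex, and fitting a linear model to the sketches is a convex problem.

The price is the factor $\varepsilon^{-2}$. On worst-case data it is necessary for a Euclidean target [16], and, up to a logarithm, for any other fixed target norm [8].

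Frequency vectors in practice are usually skewed. Cormode and Muthukrishnan [10] showed that the $L_2$ norm of a Zipf stream with parameter $z>\frac12$ can be estimated with $o(\varepsilon^{-2})$ counters, and pointed to this as a way around the Johnson–Lindenstrauss barrier. Each of their basic estimators succeeds with constant probability. Handling many vectors requires a minimum or median of repetitions, and the result is no longer a norm. This leaves open whether skew lowers the dimension of an *embedding*, and by how much.

We answer both questions. Write $x_i^*$ for the $i$th largest magnitude in $x$, and call $x$ *$z$-skewed* if $x_i^*\le i^{-z}\|x\|_2$ for all $i$. Our contributions are as follows.

1. We give a random linear map $A$ with $O(k\log(k/\delta))$ rows and a norm $\nu$ on its range. For every vector $x$, with probability $1-\delta$, the value $\nu(Ax)$ is within $7\Delta_k(x)$ of $\|x\|_2$, where
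$$\Delta_k(x)=\Big(\frac1k\sum_{i\ge2}\min\Big\{(x_i^*)^2,\frac{\|x\|_2^2}{k}\Big\}\Big)^{1/2}.$$
For $z$-skewed vectors with $z>\frac12$, relative error $\varepsilon$ needs only $k=O(\varepsilon^{-4z/(4z-1)})$. At the classical value $z=1$, this replaces $\varepsilon^{-2}$ by $\varepsilon^{-4/3}$. With probability $1-\delta$, the norm can be evaluated everywhere in polynomial time.

2. We show that $\Delta$ is the right error for every frequency profile. An embedding of dimension $m$, even one designed for a known profile $b$, has error $\Omega(\Delta_m(b))$ on signed vectors dominated by $b$. Here the universe size and $1/\delta$ must be polynomially large in the support size of $b$ and the inverse error. Under the same conditions, Euclidean embeddings gain only a constant factor from any fixed skew $z$.

3. We determine the cost of $L_2$ estimation by linear sketches with no restriction on the estimator. For $z>\frac12$, constant failure probability and a universe of size at least $\varepsilon^{-1/z}$, it is $\Theta(\varepsilon^{-1/z})$ counters. The bounds of [10] were $O(\varepsilon^{-4/(1+2z)})$ for $z\le1$ and $O(\varepsilon^{-2/(1+z)})$ for $z>1$.

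Euclidean embeddings, embeddings into norms and general sketches all cost about $\varepsilon^{-2}$ in the worst case. On skewed data, at high confidence, their exponents separate into $2$, $4z/(4z-1)$ and $1/z$.

### 1.1 Map

Section 2 fixes the model and Section 3 describes the sketch. Section 4 covers skew and earlier work. Section 5 proves the upper and lower bounds for embeddings, and Section 6 treats unrestricted estimators.

## 2 Model and Queries

A stream of increments and decrements defines a vector $x\in\mathbb R^n$. Entries may have either sign, since a distance query concerns the difference of two streams. A *linear sketch* of dimension $m$ stores $Ax$ for a random $m\times n$ matrix $A$. We measure space by $m$, the number of counters.

We write $\|\cdot\|$ for the Euclidean norm. The vector $x_{[j]}$ keeps the $j$ largest entries of $x$ in magnitude, and $x_{-j}=x-x_{[j]}$. A query asks for $\|x\|$, and we distinguish three ways of answering it.

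- **Euclidean embedding.** The answer is $\|Ax\|$.
- **Embedding.** The answer is $\nu(Ax)$, where $\nu$ is a norm on $\mathbb R^m$. The pair $(A,\nu)$ may have any joint distribution, but is drawn independently of the data.
- **Unrestricted estimator.** The answer is any function of $A$ and $Ax$.

An error guarantee must hold for each fixed admissible $x$ with probability at least $1-\delta$. In statements about skew $z$, hidden constants may depend on $z$.

## 3 The Sketch

The linear map is a standard one, and the new ingredient will be the norm. Given an integer $k\ge25$ and $\delta\le\frac12$, let $w=\lceil Ck\log(n/\delta)\rceil$ for a large constant $C$. Draw independent $w\times n$ matrices $A_1,A_2$ with random entries $\pm w^{-1/2}$, and set
$$Ax=(A_1x,A_2x),\qquad R_\ell=A_\ell^TA_\ell-I\quad(\ell=1,2),\qquad \eta=\frac1{60\sqrt k}.$$
Each $R_\ell$ is symmetric with zero diagonal. We use the concentration bound for sign matrices [1], after polarization, and their restricted isometry property [4].

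**FACT 3.1.** *If $C$ is large enough, the following hold.*

*(P1) For fixed $u,v$ and $\ell$, we have $|u^TR_\ell v|\le\eta\|u\|\|v\|$ except with probability $\delta/(100n)$.*

*(P2) Except with probability $\delta/10$, we have $|u^TR_\ell v|\le\|u\|\|v\|/30$ for both $\ell$ and all $4k$-sparse $u,v$.*

Both statements follow from moments of order at most $w$, so $2w$-wise independent entries suffice within each matrix (see [9]). When (P2) holds, every $4k$-sparse $u$, every set $T$ of at most $4k$ coordinates and every $y$ satisfy
$$\|A_\ell u\|\le1.02\|u\|,\qquad \|(A_\ell^Ty)_T\|\le1.02\|y\|,\qquad \|(R_\ell u)_T\|\le\|u\|/30.\tag{3.1}$$

**Reducing the universe.** Let $S$ hash the coordinates into $n_0$ buckets with random signs [6, 20]. Then $\|Sx\|^2$ has mean $\|x\|^2$ and variance at most
$$\frac2{n_0}\sum_{i\ne j}x_i^2x_j^2\le\frac4{n_0}\|x\|^2\|x_{-1}\|^2.$$
Chebyshev's inequality gives the first claim below. The second holds because $Sx_{[j]}$ is $j$-sparse.

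**FACT 3.2.** *For fixed $x$ and $\gamma>0$, we have $\big|\|Sx\|-\|x\|\big|\le\gamma\|x_{-1}\|$ except with probability $4/(\gamma^2n_0)$. Also, $\|(Sx)_{-j}\|\le\|Sx_{-j}\|$ for every $j$.*

## 4 Skew in Frequency Vectors

Let $\mathcal Z_z$ be the set of $z$-skewed vectors. It contains every Zipf vector with parameter $z$, under any signs and any ordering of the coordinates. Allowing a constant factor in the definition changes only the constants in our bounds.

**Related work on skew and dimension reduction.** The basic $L_2$ sketch is due to Alon, Matias and Szegedy [3]. Worst-case lower bounds for Euclidean embeddings were proved by Alon [2] and by Larsen and Nelson [15, 16], and Jain [13] treats the full range of parameters. Chiclana and Iwen [8] extend the encoding argument to an arbitrary fixed target norm, obtaining $\Omega(\varepsilon^{-2}\log(\varepsilon^2N)/\log(1/\varepsilon))$. Silwal, Woodruff and Zhang [19] study dimension reduction for exactly sparse vectors.

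The closest work is [10]. For $\frac12<z<1$, our embedding has a smaller exponent than the estimator given there, although that estimator is not required to be a norm. Larsen, Pagh and Tětek [17] show that a median of three Count sketches has smaller variance on vectors of small $L_1$ norm. They also note that the median prevents use of the sketch as a kernel.

Treating the large entries separately is the idea behind skimmed sketches [11, 12]. Section 6 builds on it, and our contribution there is the exact order. We also borrow cross-fitting from statistics [7]: each half of the sketch corrects the other. A cost of convexity is known in a different setting, high-dimensional regression [5]. To our knowledge, the convex correction in Section 5.1, the quantity $\Delta_k$ and the matching lower bound are new.

**Tail bounds.** The first fact is immediate from the definition of $\Delta_k$.

**FACT 4.1.** *$\Delta_k(x)$ is homogeneous in $x$, nondecreasing in each $x_i^*$ and nonincreasing in $k$. It is at least $\|x_{-1}\|/k$, and*
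$$k\,\Delta_k(x)^2=\min_{j\ge1}\big\{(j-1)\|x\|^2/k+\|x_{-j}\|^2\big\}.$$

**FACT 4.2.** *Let $z>\frac12$. Every $x\in\mathcal Z_z$ satisfies*
$$\|x_{-j}\|=O\big((j+1)^{1/2-z}\big)\|x\|,\qquad \Delta_k(x)=O\big(k^{-1+1/(4z)}\big)\|x\|.$$
*The unit vector $b$ proportional to $(i^{-z})_{i\le k+1}$ has $\Delta_k(b)=\Omega(k^{-1+1/(4z)})$.*

*Proof.* The first bound follows by comparing the tail sum with an integral. For the second, take $j=\lceil k^{1/(2z)}\rceil$ in Fact 4.1. For the last, each of the $j$ numbers $b_2^2,\dots,b_{j+1}^2$ is $\Omega(1/k)$. □

## 5 Embeddings into Normed Spaces

### 5.1 Upper Bounds

The usual estimate $\|A_2x\|^2$ has error $x^TR_2x$, which on skewed data comes mostly from the large entries. We find an approximation $h$ to those entries from $A_1x$ and subtract $h^TR_2h$. The difficulty is to do this while keeping the estimate convex as a function of the sketch.

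**THEOREM 5.1.** *For all integers $n,k\ge1$ and all $0<\delta\le\frac12$, there is an embedding $(A,\nu)$ of dimension $m=O(k\log(k/\delta))$ such that, for every $x\in\mathbb R^n$,*
$$\Pr\big[\,|\nu(Ax)-\|x\||\le7\Delta_k(x)\,\big]\ge1-\delta.$$
*With probability at least $1-\delta$, the norm $\nu$ can be evaluated at every point, to $L$ bits of relative precision, in $\mathrm{poly}(m,\min\{n,1/\delta\},L)$ arithmetic operations.*

By Fact 4.1 we may assume $k\ge25$. Let $\phi$ be the odd function with
$$\phi'(s)=\min\{1,\max\{0,2-|s|\}\}.$$
Thus $\phi(s)=s$ on $[-1,1]$, $|\phi(s)|\le\min\{|s|,\frac32\}$, and $\phi'$ is 1-Lipschitz with values in $[0,1]$. Put
$$\tau=\frac3{\sqrt k}=180\eta,\qquad \mu=\frac\tau{10},\qquad \rho(s)=\tau\phi(s/\tau),\qquad \kappa(s)=\mu\phi(s/\mu).$$
These functions act on vectors coordinatewise, and $\odot$ denotes the coordinatewise product. For $y\in\mathbb R^w$, define
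$$t=A_1^Ty,\qquad h=t-\rho(t).$$
So $h$ is a smoothly thresholded vector of point estimates.

The function $y\mapsto h^TR_2h$ can have large curvature where $R_2h$ has large coordinates. The next lemma modifies it at those points.

**LEMMA 5.1.** *Assume (P2). On the ball $\|y\|<\frac52$ there is an even, differentiable function $G_1$ with $G_1(0)=0$ such that*

*(a) $\nabla G_1$ is $\frac12$-Lipschitz;*

*(b) $G_1(y)=h^TR_2h$ whenever $\|R_2h\|_\infty\le\mu$.*

*Proof.* Write $R=R_2$. Let $\mathcal S$ be the closed set of $2k$-sparse vectors of length at most 3, and define
$$\Gamma_y(v)=t-\rho(t)\odot\kappa'(Rv).$$

*The map $\Gamma_y$ preserves $\mathcal S$.* For $v\in\mathcal S$, let
$$J(y,v)=\{i:\ |t_i|>\tau\ \text{ or }\ |(Rv)_i|>\mu\}.$$
A set $T$ of $k$ coordinates of the first kind would have $\|t_T\|>3$. A set of $k$ coordinates of the second kind would have $\|(Rv)_T\|>0.3$. Both contradict (3.1), so $|J(y,v)|\le2k$. Outside $J(y,v)$ the vector $\Gamma_y(v)$ vanishes, and everywhere $|\Gamma_y(v)_i|\le|t_i|$. By (3.1) again, $\Gamma_y(v)\in\mathcal S$.

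*It is a contraction.* The scalar function $(s,e)\mapsto s-\rho(s)\kappa'(e)$ is 1-Lipschitz in $s$. In $e$ its Lipschitz constant is at most $\frac32\tau/\mu=15$. Applying (3.1) with $T=J(y,v)\cup J(y',v')$ gives, for $v,v'\in\mathcal S$,
$$\|\Gamma_y(v)-\Gamma_{y'}(v')\|\le1.02\|y-y'\|+\tfrac12\|v-v'\|.$$
Hence $\Gamma_y$ has a unique fixed point $v(y)$ in $\mathcal S$, and $v(\cdot)$ is 2.04-Lipschitz. By uniqueness, $v(-y)=-v(y)$.

*Definition of $G_1$.* Set $G_1(y)=\mathcal L(y,v(y))$, where
$$\mathcal L(y,v)=2\langle t,Rv\rangle-2\langle\rho(t),\kappa(Rv)\rangle-v^TRv.$$
Then $G_1$ is even and $G_1(0)=0$. The function $\mathcal L$ is continuously differentiable, and $\nabla_v\mathcal L=2R(\Gamma_y(v)-v)$ vanishes at $v=v(y)$. Since $v(\cdot)$ is Lipschitz, the first-order expansion of $\mathcal L$ shows that $G_1$ is differentiable, with
$$\nabla G_1(y)=2A_1q(y),\qquad q(y)=Rv(y)-\rho'(t)\odot\kappa(Rv(y)).$$

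*Proof of (a).* The vector $q(y)$ vanishes outside $J(y,v(y))$. The scalar function $(s,e)\mapsto e-\rho'(s)\kappa(e)$ is 1-Lipschitz in $e$, and its Lipschitz constant in $s$ is at most $\frac32\mu/\tau=0.15$. So (3.1) gives
$$\|\nabla G_1(y)-\nabla G_1(y')\|\le2(1.02)\Big(0.15\cdot1.02+\frac{2.04}{30}\Big)\|y-y'\|\le\tfrac12\|y-y'\|.$$

*Proof of (b).* We have $h=\Gamma_y(0)\in\mathcal S$. If $\|Rh\|_\infty\le\mu$, then $\Gamma_y(h)=h$ and $\kappa(Rh)=Rh$. Thus $v(y)=h$, and $G_1(y)=2\langle h,Rh\rangle-h^TRh=h^TRh$. □

**The norm.** Define $G_2$ in the same way, with $A_1$ and $A_2$ exchanged. For $y=(y_1,y_2)$ with $\|y\|\le2$, let
$$\Phi(y)=\tfrac12\big(\|y\|^2-G_1(y_1)-G_2(y_2)\big).$$
The map $\nabla\Phi(y)-y$ is $\frac14$-Lipschitz and vanishes at 0. So $\Phi$ is convex, and
$$\tfrac38\|y\|^2\le\Phi(y)\le\tfrac58\|y\|^2.$$
As $\Phi$ is also even, the set $\{y:\|y\|\le2,\ \Phi(y)\le1\}$ is a symmetric convex body. We let $\nu$ be the norm with this unit ball. If (P2) fails, we let $\nu$ be the Euclidean norm.

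To bound the error, write $\Lambda(x)^2=\sum_{i\ge2}\min\{x_i^*,\tau\}^2$.

**LEMMA 5.2.** *Fix $x$ with $\|x\|\le\frac54$. Outside an event of probability $\delta/10$, if (P2) holds then $\|Ax\|\le2$ and*
$$\big|\Phi(Ax)-\|x\|^2\big|\le\Lambda(x)/\sqrt k.$$

*Proof.* Relabel so that $x_1$ has the largest magnitude. Apply (P1) for $R_1$ to the pairs $(x,x)$ and $(e_i,x)$. This gives $\|A_1x\|^2\le2$, and shows that $t=A_1^TA_1x$ satisfies $\|t-x\|_\infty\le\frac54\eta\le\tau/2$.

If $|x_i|\le\tau/2$, then $h_i=0$. Otherwise $|x_i-h_i|\le\tau/2+3\tau/2$. In both cases, $u=x-h$ and $p=x+h$ satisfy
$$|u_i|\le4\min\{|x_i|,\tau\},\qquad |h_i|\le5|x_i|,\qquad |p_i|\le6|x_i|.$$

These vectors are independent of $A_2$, so we may condition on $A_1$ and apply (P1) for $R_2$. The pairs $(e_i,h)$ give $\|R_2h\|_\infty\le\frac{25}4\eta\le\mu$. By Lemma 5.1(b),
$$\|A_2x\|^2-G_1(A_1x)-\|x\|^2=x^TR_2x-h^TR_2h=u^TR_2p.$$

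Let $\bar u,\bar p$ be $u,p$ with the first coordinate set to zero. Since $R_2$ has zero diagonal,
$$u^TR_2p=\bar u^TR_2p+u_1e_1^TR_2\bar p.$$
Also $\tau\|x_{-1}\|\le\frac54\Lambda(x)$, because $\tau\le1$ and $|x_i|\le\frac54$. Two more uses of (P1) give
$$|u^TR_2p|\le\eta\big(24\Lambda(x)\|x\|+24\tau\|x_{-1}\|\big)\le60\eta\Lambda(x)=\Lambda(x)/\sqrt k.$$

Exchange the two matrices and average the two bounds. In all we used (P1) $2(2n+3)\le10n$ times. □

*Proof of Theorem 5.1.* First consider the sketch of Section 3 without hashing. Let $\|x\|=1$ and put $\gamma=\frac54\Lambda(x)/\sqrt k\le\frac14$. We have $\Lambda((1\pm\gamma)x)\le\frac54\Lambda(x)$. Applying Lemma 5.2 to these two vectors gives, except with probability $3\delta/10$,
$$\Phi((1-\gamma)Ax)\le(1-\gamma)^2+\gamma\le1,\qquad \Phi((1+\gamma)Ax)\ge(1+\gamma)^2-\gamma\ge1.$$
Since $\Phi$ is convex and $\Phi(0)=0$, any $y$ with $\nu(y)<1$ has $\Phi(y)<1$. Hence $\frac1{1+\gamma}\le\nu(Ax)\le\frac1{1-\gamma}$. As $\Lambda(x)\le3\sqrt k\,\Delta_k(x)$, the error is at most $\frac43\gamma\le5\Delta_k(x)$. Homogeneity extends this bound to all $x$.

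If $n>n_0=\lceil100k^2/\delta\rceil$, first hash to $n_0$ coordinates. Let $j$ attain the minimum in Fact 4.1. Apply Fact 3.2 with parameter $1/k$ to $x$ and to $x_{-j}$. Except with probability $2\delta/25$, we obtain
$$\big|\|Sx\|-\|x\|\big|\le\Delta_k(x),\qquad \Delta_k(Sx)\le(1+1/k)\Delta_k(x).$$
The total error is at most $7\Delta_k(x)$, and the dimension is $O(k\log(k/\delta))$.

Finally, suppose (P2) holds. Iterating $\Gamma_y$ from 0 halves the distance to $v(y)$ at each step, which lets us compute $\Phi$. For a unit vector $y$, the derivative of $s\mapsto\Phi(sy)$ lies between $\frac34s$ and $\frac54s$. Bisection therefore finds the solution $s=1/\nu(y)$ of $\Phi(sy)=1$ within the stated time. □

**COROLLARY 5.1.** *Fix $z>\frac12$. For $N\ge2$ and $0<\varepsilon<1$, there is an embedding of dimension*
$$O\big(\varepsilon^{-4z/(4z-1)}\log(N/\varepsilon)\big)$$
*with the following property. For any $N$ vectors, with probability $1-1/N$, every pair $a,a'$ among them satisfies:*

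*(a) if $a-a'\in\mathcal Z_z$, then their distance is preserved to within a factor $1\pm\varepsilon$;*

*(b) if $a,a'\in\mathcal Z_z$, then their distance is preserved to within $\pm\varepsilon(\|a\|+\|a'\|)$.*

*Proof.* Take $\delta=N^{-3}$ in Theorem 5.1, and use Facts 4.1 and 4.2. For (b), note that $(a-a')_i^*\le2^zi^{-z}(\|a\|+\|a'\|)$. □

### 5.2 Lower Bounds

Our norm makes no attempt to correct entries smaller than about $\|x\|/\sqrt k$, even when the sketch could identify them. We now show that convexity forces this loss.

A norm that depends on only $m$ measurements has slope of order $m^{-1/2}$, in mean square, along an unused coordinate. Adding an entry of size $c$ with the appropriate sign then raises the estimate by about $c/\sqrt m$, while the true length grows by only about $c^2$. The proof shows that the resulting variances add up over the entries.

A *profile* is a unit vector $b$ with $b_1\ge\dots\ge b_r>0$, where $r\ge2$, extended by zeros. Let
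$$\mathcal K(b)=\{x\in\mathbb R^n:\ x_1^*=b_1,\ x_i^*\le b_i\text{ for all }i\}.$$
Theorem 5.1 gives error at most $7\Delta_k(b)$ on $\mathcal K(b)$, without knowledge of $b$.

**THEOREM 5.2.** *Let $b$ be a profile with support size $r$. Let $0<\varepsilon\le1$, $n\ge100r^6/\varepsilon^2$ and $\delta\le\varepsilon^2/(200r^5)$. Suppose an embedding of dimension $m$ has additive error at most $\varepsilon$ with probability $1-\delta$ on each $x\in\mathcal K(b)$. Then*
$$\varepsilon\ge\Delta_m(b)/400.$$
*If the embedding is Euclidean, then $\varepsilon\ge\|b_{-1}\|/(7\sqrt m)$.*

The hard inputs have the form
$$X=\sum_{j\le r}\alpha_j\sigma_je_{I_j},\tag{5.1}$$
where the signs $\sigma_j$ are uniform, the positions $I_j$ are uniform in a set $U$ of coordinates, and all variables are independent. When the positions are distinct, $\|X\|=\|\alpha\|$.

**LEMMA 5.3.** *For odd $j$, let $\alpha_j=b_j$. For even $j$, let $\alpha_j$ be uniform on $\{0,c_j\}$, where $c_j=\min\{b_j/2,\ 1/(8\sqrt m)\}$. Let $U$ be any nonempty set of coordinates, and let $f(x)=\nu(Ax)$ on $\mathbb R^U$, for a fixed norm $\nu$ and a fixed matrix $A$ with $m$ rows. Then*
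$$\mathsf E\big(f(X)-\|\alpha\|\big)^2\ge\big(\Delta_m(b)/256\big)^2.$$

*Proof.* Put $g=f(X)-\|\alpha\|$. We may assume $\mathsf Eg^2\le0.01$, since $\Delta_m(b)\le1$. Let $H$ be the sum of the odd terms of (5.1), and let $Y_j$ be the $j$th term for even $j$. Note that $\beta^2:=\sum_{j\text{ odd}}b_j^2\ge\frac12$.

*Splitting the variance.* For even $j$, define
$$\psi_j(H,i,\sigma)=\mathsf E[g\mid H,Y_j=\sigma c_je_i]-\mathsf E[g\mid H,Y_j=0].$$
Given $H$, the $Y_j$ are independent. So the variance of $g$ is at least the sum of the variances of its projections $\mathsf E[g\mid H,Y_j]$. Since $Y_j=0$ with probability $\frac12$, the $j$th of these variances equals $\frac12\mathsf E_{i,\sigma}\psi_j^2-\frac14(\mathsf E_{i,\sigma}\psi_j)^2$. Therefore
$$\mathsf Eg^2\ge\frac14\sum_{j\text{ even}}\mathsf E\psi_j^2.\tag{5.2}$$

*Using convexity.* Fix an even $j$ and let $W=X-Y_j$. Choose a subgradient $\xi(W)$ of $f$ at $W$, and put $\bar\xi=\mathsf E[\xi(W)\mid H]$. Since $f$ is invariant under translation by $\ker A$, these vectors lie in the row space $V$ of $A$. Changing $\alpha_j$ from 0 to $c_j$ increases $\|\alpha\|$ by at most $c_j^2/(2\beta)\le c_j^2$. The subgradient inequality thus gives
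$$\psi_j(H,i,\sigma)\ge c_j(\sigma\bar\xi_i-c_j).\tag{5.3}$$

*The mean subgradient is long.* The same inequality gives
$$\mathsf E\langle\bar\xi,H\rangle=\mathsf E\langle\xi(W),H\rangle\ge\mathsf Ef(W)-\mathsf Ef(W-H).$$
The function $a\mapsto\mathsf Ef(\sum_la_l\sigma_le_{I_l})$ is invariant under permutations of the coefficients. It is convex and even in each coefficient, and hence nondecreasing in each $|a_l|$. Since $\alpha_l\le b_{l-1}/2$ for even $l$, it follows that
$$\mathsf Ef(W-H)\le\tfrac12\mathsf Ef(H)\le\tfrac12\mathsf Ef(W).$$
Moreover,
$$\mathsf Ef(W)=\mathsf E[f(X)\mid\alpha_j=0]\ge\beta-2\mathsf E|g|\ge\tfrac12.$$
Together these give $\mathsf E\langle\bar\xi,H\rangle\ge\frac14$.

Let $P$ be the orthogonal projection onto $V$. The random signs and positions give $\mathsf E\|PH\|^2=\beta^2\dim V/|U|\le m/|U|$. As $\langle\bar\xi,H\rangle=\langle\bar\xi,PH\rangle$, the Cauchy–Schwarz inequality yields, for uniform $i\in U$,
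$$\mathsf E\bar\xi_i^2=\mathsf E\|\bar\xi\|^2/|U|\ge\frac1{16m}.$$

*Combining the bounds.* With probability $\frac12$, the sign $\sigma$ agrees with that of $\bar\xi_i$. By (5.3) and the triangle inequality in $L_2$,
$$\mathsf E\psi_j^2\ge\frac{c_j^2}2\,\mathsf E(|\bar\xi_i|-c_j)_+^2\ge\frac{c_j^2}2\Big(\frac1{4\sqrt m}-\frac1{8\sqrt m}\Big)^2=\frac{c_j^2}{128m}.$$
Because $b$ is nonincreasing,
$$\sum_{j\text{ even}}c_j^2\ge\frac1{128}\sum_{j\ge2}\min\{b_j^2,1/m\}=\frac{m\Delta_m(b)^2}{128}.$$
Substituting into (5.2) proves the lemma. □

*Proof of Theorem 5.2.* We first convert the hypothesis into a mean square bound. Take any distribution of $\alpha$ with $\alpha_1=b_1$ and $0\le\alpha_j\le b_j$. For $f(x)=\nu(Ax)$, let
$$U_f=\{i:\ f(b_1e_i)\le b_1+\varepsilon\}.$$
Draw $X$ with positions uniform among all $n$ coordinates. Call the outcome *bad* if two positions coincide, or some position lies outside $U_f$, or $|f(X)-\|\alpha\||>\varepsilon$. Over the choice of both $f$ and $X$, this has probability at most
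$$\frac{r^2}{2n}+(r+1)\delta\le\frac{\varepsilon^2}{32r^4}.$$

Fix an $f$ for which the same bound holds, and condition on all positions lying in $U=U_f$. The positions are now independent and uniform in $U$. A bad outcome has probability at most $\varepsilon^2/(16r^4)$, and $f(X)\le2r$ always. Hence
$$\mathsf E(f(X)-\|\alpha\|)^2\le2\varepsilon^2,\qquad \mathsf E(f(X)^2-\|\alpha\|^2)^2\le10\varepsilon^2.$$
With $\alpha$ as in Lemma 5.3, the first inequality proves the first claim.

For a Euclidean embedding we use the classical trace argument [21, 2]. Take $\alpha=b$. On $\mathbb R^U$, write $f(x)^2=x^TQx$, where $Q$ has rank at most $m$. Then
$$\lambda:=\mathsf Ef(X)^2=\frac{\operatorname{tr}Q}{|U|},\qquad \mathsf EQ_{I_1I_2}^2=\frac{\|Q\|_F^2}{|U|^2}\ge\frac{\lambda^2}m.$$
Taking the variance over the signs alone shows that
$$\mathsf{Var}\big(f(X)^2\big)\ge4\sum_{j<l}b_j^2b_l^2\,\frac{\lambda^2}m\ge\frac{2\|b_{-1}\|^2\lambda^2}m.$$
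So $10\varepsilon^2\ge(\lambda-1)^2+2\|b_{-1}\|^2\lambda^2/m$. Whether $\lambda\le\frac12$ or $\lambda>\frac12$, the right side is at least $\|b_{-1}\|^2/(4m)$. □

For Zipf profiles the bound survives two relaxations of the model.

**COROLLARY 5.2.** *For each $z>\frac12$ there is $c>0$ such that the following hold whenever $\varepsilon\le1/200$, $n\ge\varepsilon^{-15}$ and $\delta\le\varepsilon^{13}$.*

*(a) An embedding with relative error $\varepsilon$ and failure probability $\delta$ on $\mathcal Z_z$ has dimension $m\ge c\,\varepsilon^{-4z/(4z-1)}$. A Euclidean one has $m\ge c\,\varepsilon^{-2}$.*

*(b) The same bounds hold for a random, locally Lipschitz, possibly nonlinear map $F$ that preserves each distance $\|p-q\|$ with $p-q\in\mathcal Z_z$ to within $1\pm\varepsilon$, with probability $1-\delta$.*

*(c) If $m<c\,\varepsilon^{-4z/(4z-1)}$, then for every norm on $\mathbb R^m$ there is a set of $\mathrm{poly}(1/\varepsilon)$ vectors in $\mathcal Z_z$ whose lengths no linear map into that norm preserves to within $1\pm\varepsilon$. This holds even if the map is chosen after seeing the set.*

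*Proof.* (a) We may assume $r=m+1\le\varepsilon^{-2}$. Let $b$ be the profile proportional to $(i^{-z})_{i\le r}$. Then $\mathcal K(b)\subseteq\mathcal Z_z$, its vectors have length at most 1, and $\|b_{-1}\|=\Omega(1)$. Apply Theorem 5.2 and Fact 4.2.

(b) Draw an independent Gaussian point $p$. By Rademacher's theorem, $A=DF(p)$ exists almost surely. If $|\nu(Ax)-\|x\||>\varepsilon\|x\|$, then $F$ fails on the pair $(p+x/l,\,p)$ for all large integers $l$. By Fatou's lemma this has probability at most $\delta$, so (a) applies to $(A,\nu)$.

(c) We combine a net with sampling, as in [15]. Use only $n=\lceil\varepsilon^{-15}\rceil$ coordinates, and take $b$ as in (a). For small $c$ we have $\Delta_m(b)\ge800\varepsilon$. Put every $e_i$ in the set, so that any candidate matrix has columns of norm at most 2.

Round the columns to an $(\varepsilon/r)$-net of the ball of radius 2. This leaves at most $(5r/\varepsilon)^{mn}$ matrices and changes $\nu(AX)$ by at most $\varepsilon$. For each rounded matrix, Lemma 5.3 gives $\mathsf Eg^2\ge9\varepsilon^2$, while $|g|\le2r$. So $X$ has distinct positions and error above $2\varepsilon$ with probability at least
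$$\frac{5\varepsilon^2}{4r^2}-\frac{r^2}n\ge\frac{\varepsilon^2}{r^2}.$$
Draw more than $r^2\varepsilon^{-2}mn\ln(5r/\varepsilon)$ samples and keep those with distinct positions. With positive probability, every rounded matrix has error above $2\varepsilon$ on one of them. □

Some restriction on $\delta$ is needed in Theorem 5.2. A single hashed row is a Euclidean embedding, and it does beat $\varepsilon^{-2}$ on Zipf data when $\delta$ is constant [10].

### 5.3 An example application: Fitting mixtures

Suppose we keep sketches of a stream $a$ and of reference streams $a^{(1)},\dots,a^{(d)}$, and later ask how well a mixture of the references explains $a$. For a probability vector $\theta$, the residual is $x_\theta=a-\sum_l\theta_la^{(l)}$.

Assume that the $i$th largest magnitude in each stream is at most $i^{-z}$, where $\frac12<z<1$. The sum of the $i$ largest magnitudes is a norm, so $(x_\theta)_i^*\le2i^{-z}/(1-z)$ for every $\theta$. Thus $\Delta_k(x_\theta)=O(k^{-1+1/(4z)})$.

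Apply Theorem 5.1 to the references and to the residuals at an $\varepsilon$-net of the simplex in the $L_1$ metric. The net has at most $(3/\varepsilon)^d$ points. By the triangle inequality, both $\|x_\theta\|$ and $\nu(Ax_\theta)$ are $O(1)$-Lipschitz in $\theta$. So $O(d\,\varepsilon^{-4z/(4z-1)}\log(1/\varepsilon))$ counters per stream give, with probability 0.99,
$$\nu(Ax_\theta)=\|x_\theta\|\pm O(\varepsilon)\qquad\text{for all }\theta.$$
The best fit, under any convex constraints chosen at query time, is then a convex program on the sketches.

## 6 Second Frequency Moment Estimation

We now drop the requirement that the estimate be a norm.

**THEOREM 6.1.** *Fix $z>\frac12$, let $\varepsilon$ be sufficiently small, and let $n\ge\varepsilon^{-1/z}$. The least dimension of a linear sketch that estimates $\|x\|$ to within $1\pm\varepsilon$, with probability $0.9$ for each $x\in\mathcal Z_z$, is $\Theta(\varepsilon^{-1/z})$.*

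Squaring gives the same bound for the second frequency moment. A median of repetitions gives failure probability $\delta$ with $O(\varepsilon^{-1/z}\log(1/\delta))$ counters.

### 6.1 Upper Bound

*Proof.* Let $\|x\|=1$ and let $M$ be a large integer. We obtain error $O(M^{-z})$ from $O(M)$ counters, using fully random hash functions.

First hash to $\mathrm{poly}(M)$ coordinates, and apply Fact 3.2 with $\gamma=M^{-z}$ to each $x_{-j}$ for $0\le j\le M$. Except with probability 0.01, the length changes by at most $M^{-z}$, and the hashed vector, which we again call $x$, satisfies
$$\|x_{-j}\|=O\big((j+1)^{1/2-z}\big)\qquad(0\le j\le M).\tag{6.1}$$

*Finding the large entries.* Put $k=\lceil M/\log M\rceil$ and $K=\lceil\log M\rceil$. Store $A_1x$ as in Section 3 with $\delta=0.01$, which takes $O(M)$ counters. Let $h$ minimize $\|A_1x-A_1h\|$ over $k$-sparse vectors. Then $\|A_1(h-x_{[k]})\|\le2\|A_1x_{-k}\|$. By (P1) and (P2), the residual $u=x-h$ satisfies
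$$\|u\|\le4\|x_{-k}\|=O(k^{1/2-z}),\qquad \|h_{-K}\|\le\|x_{-K}\|+\|u\|=O(K^{1/2-z}).$$
Let $T$ be the support of $h_{[K]}$. We use the identity
$$\|x\|^2=\|h\|^2+2\sum_{i\in T}h_i(x_i-h_i)+\langle2h_{-K}+u,\ u\rangle.$$
The first term is known.

*The last term.* Store $Bx$ for an independent $M$-row matrix $B$ with random entries $\pm M^{-1/2}$. By linearity we can compute $\langle B(2h_{-K}+u),Bu\rangle$. This estimate is unbiased, with variance at most
$$\frac2M\|2h_{-K}+u\|^2\|u\|^2=O\big((Kk)^{1-2z}/M\big)=O(M^{-2z}).$$

*The middle term.* Estimate each $x_i$, for $i\in T$, from an independent Count sketch [6] with $2q-1$ rows of $M$ buckets, where $q>2z$ is a fixed integer. In one row, the error exceeds $\lambda\|x_{-j}\|/\sqrt M$ with probability at most $j/M+\lambda^{-2}$. The two terms account for a collision with one of the $j$ largest entries and for the noise from the remaining entries.

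For $\lambda\ge1$, take $j=\lfloor M/\lambda^2\rfloor$. By (6.1), the error of a row is $O(\lambda^{2z}M^{-z})$ except with probability $2\lambda^{-2}$. The error $\zeta_i$ of the median obeys the same bound except with probability $O(\lambda^{-2q})$. Since $q>2z$, integration gives $\mathsf E\zeta_i^2=O(M^{-2z})$.

Except with probability $O(K^2/M)$, no two members of $T$ share a bucket in any row. Given such hash functions, the $\zeta_i$ depend on disjoint sets of random signs, so they are independent and symmetric (compare [18]). The second moment of $\sum_{i\in T}h_i\zeta_i$, restricted to this event, is therefore $O(\|h\|^2M^{-2z})=O(M^{-2z})$.

Chebyshev's inequality now bounds the total error in $\|x\|^2$, and hence in $\|x\|$, by $O(M^{-z})$ with probability 0.9. □

### 6.2 Lower Bound

*Proof.* We may assume $D=100m\le n$, and we use only the first $D$ coordinates. Fix $A$, and let $P$ be the orthogonal projection onto its row space in $\mathbb R^D$. Draw a uniform coordinate $i$ and a Gaussian vector $t\sim N(0,s^2I_D)$, where $s=2^{-z-1}(100D)^{-z}$. Set
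$$x=e_i+t,\qquad x'=e_i+(2P-I)t.$$
As $2P-I$ is a reflection, these vectors have the same distribution, which does not depend on $A$. They also have the same sketch.

Since $1/z<2$, we have $\mathsf E\sum_l|t_l|^{1/z}\le Ds^{1/z}$. By Markov's inequality, $\|t\|_{1/z}\le2^{-z-1}$ with probability 0.99. In that case $\frac12\le\|x\|\le\frac32$, and $x_j^*\le t_{j-1}^*\le j^{-z}/2$ for $j\ge2$. So $x\in\mathcal Z_z$, and the same reasoning applies to $x'$.

The difference $\|x\|^2-\|x'\|^2=4((I-P)t)_i$ is Gaussian given $i$, with variance $16s^2(1-P_{ii})$. Since $\operatorname{tr}P\le m$, we have $P_{ii}\le\frac12$ with probability at least 0.98. The difference therefore exceeds $s/4$ in magnitude with probability at least 0.9.

Altogether, with probability at least 0.88, both vectors lie in $\mathcal Z_z$, both have length at most $\frac32$, and their lengths differ by more than $s/12$. If $\varepsilon\le s/36$, the estimator must then be wrong on at least one of them. Its failure probability on some skewed input would be at least 0.44. Hence $\varepsilon>s/36=\Omega(m^{-z})$. □

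### 6.3 Summary

The table gives the optimal dimension on $\mathcal Z_z$ for fixed $z>\frac12$, when $n\ge\varepsilon^{-15}$ and $\delta\le\varepsilon^{13}$. Each entry is tight up to a factor $O(\log(1/\delta))$.

| Estimator | Euclidean norm | Any norm | Unrestricted |
|---|---|---|---|
| Dimension | $\varepsilon^{-2}$ | $\varepsilon^{-4z/(4z-1)}$ | $\varepsilon^{-1/z}$ |
| At $z=1$ | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-1}$ |

## 7 Conclusions

Skew lowers the dimension of a high-confidence embedding by a polynomial factor, provided the target norm is allowed to be non-Euclidean. One norm, fixed before the stream arrives, achieves this for all profiles. The quantity $\Delta_m$ describes both its error and the limit that convexity imposes on any competitor.

Three questions remain. Our embedding bounds differ by a logarithmic factor. The lower bounds use signed vectors, as distance queries require, so better norms may exist for estimating the length of a single nonnegative stream. Finally, an update to our embedding touches every counter, and we do not know the least update time compatible with the optimal dimension.

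## References

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4), 2003.

[2] N. Alon. Problems and results in extremal combinatorics I. *Discrete Mathematics*, 273, 2003.

[3] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58, 1999.

[4] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

[5] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50(1), 2022.

[6] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[7] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21(1), 2018.

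[8] R. Chiclana and M. Iwen. Fast dimensionality reduction from $\ell_2$ to $\ell_p$. arXiv:2510.25541, 2025.

[9] K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. In *STOC*, 2009.

[10] G. Cormode and S. Muthukrishnan. Summarizing and mining skewed data streams. In *SIAM International Conference on Data Mining*, 2005.

[11] S. Ganguly, M. Garofalakis, and R. Rastogi. Processing data-stream join aggregates using skimmed sketches. In *EDBT*, 2004.

[12] S. Ganguly, D. Kesh, and C. Saha. Practical algorithms for tracking database join sizes. In *FSTTCS*, 2005.

[13] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.

[14] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

[15] K. G. Larsen and J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. In *ICALP*, 2016.

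[16] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

[17] K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. In *ICML*, 2021.

[18] G. Minton and E. Price. Improved concentration bounds for Count-Sketch. In *SODA*, 2014.

[19] S. Silwal, D. Woodruff, and Q. Zhang. Beyond worst-case dimensionality reduction for sparse vectors. In *ICLR*, 2025.

[20] M. Thorup and Y. Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. In *SODA*, 2004.

[21] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3), 1974.
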